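# The Critical Moment in the Excursion-Theoretic Approach to Stability of Diffusions under a Sector Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the excursion method of Chatterjee and Pal reaches for diffusions $\mathrm dX_t=b(t,X_t)\,\mathrm dt+\mathrm dW_t$ in $\mathbb R^d$ whose drift is locally bounded and does not point outward outside a ball. Suppose that the expected integral of $\|X\|^r$ over an excursion is bounded uniformly in the starting time, and put $\rho=r(r+2)/(r+\max\{d,2\})$. We show that the moments of order $q<\rho$ are bounded uniformly in time, and we construct a time-dependent drift for which the moment of order $\rho$ is not. For $d\ge2$, mean-square boundedness is therefore guaranteed exactly when $r>\sqrt{2d}$. For $\rho<q\le r+2$ we find the worst-case growth exponent, which a bounded drift attains. Finally, for $d\ge3$ we construct a smooth time-independent gradient drift for which the $r$-th moment is bounded, although the supermartingale that the method requires exists for no $q>\rho$ and no compact safe set.

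## 1. Introduction

A system driven by additive Gaussian noise cannot be confined to a bounded safe set, so its stability is decided by the recovery strategy that acts outside this set. A natural figure of merit for such a strategy is the expected cost of one excursion. A bound on this cost controls averages over time, whereas one usually wants a bound that holds at each instant. Chatterjee and Pal [CP09] obtain bounds of the second kind from a supermartingale $\varphi(n,Z_n)$ that dominates $V(Z_n)/\theta(n)$ during an excursion, where $V$ is a Lyapunov function and $\theta$ is summable. We call $(\varphi,\theta)$ a *certificate*. In [CP09, §2.4] they take $V(x)=\|x\|^2$ and consider samples of the diffusion
$$\mathrm dX_t=b(t,X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_t\in\mathbb R^d,\tag{1.1}$$
under the *sector condition* that $\langle x,b(t,x)\rangle<0$ outside a compact set. They construct a supermartingale on a finite horizon, and leave open which further hypotheses would give a certificate on the infinite horizon. Our objective is to find out how much can be obtained when the further hypothesis is a uniform bound on the expected integral of $\|X\|^r$ over an excursion. The answer is governed by the exponent
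$$\rho:=\frac{r(r+2)}{r+(d\vee2)}.\tag{1.2}$$
Moments of order below $\rho$ are then bounded, and the moment of order $\rho$ need not be.

Two examples show what this means. First take a quadratic cost, $r=2$. The time averages of $\mathsf E\|X_t\|^2$ are then bounded. Yet for $d\ge3$ there is a bounded drift for which $\mathsf E\|X_t\|^2$ reaches $t^{1/2-1/d-o(1)}$ along a sequence of times, and this exponent is the worst possible. To guarantee a bounded second moment in these dimensions one needs a cost of order $r>\sqrt{2d}$.

The second example concerns time-independent drifts. For aperiodic, time-homogeneous chains with a petite safe set, the classical theory [MT09, Chapter 14] passes from excursion costs to moments with no loss. One might hope that the smallest certificate, which solves an optimal stopping problem [CP09, §2.3], does as well. For $d\ge3$ it does not. We construct a smooth reversible diffusion with bounded $r$-th moment that has certificates for all orders below $\rho$ and for none above $\rho$.

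One mechanism underlies both examples. For $d\ge3$, a Brownian motion confined to a ball of radius $v$ needs time $v^d$ to find the unit ball, at a cost of $v^{r+d}$. Excursions can therefore be admitted to such a well at rate $v^{-(r+d)}$, and they accumulate to a mass $v^{-r}$. If the well is now opened, this mass diffuses to the radius $u$ given by $u^{r+2}=v^{r+d}$, at a comparable cost per excursion. It then contributes $v^{-r}u^q=u^{q-\rho}$ to the $q$-th moment.

Apart from [CP09], the closest earlier work is that of Pemantle and Rosenthal [PR99]. They find the critical moment $p-1$ for scalar sequences with a uniformly negative drift and increments conditionally bounded in $L_p$, $p>2$. We borrow from them the idea of synchronizing excursions so that many scales contribute at one instant. Ganguly and Chatterjee [GC22] allow state-dependent increments, and Kulik and Pavlyukevich [KP20] treat dissipative semimartingales with heavy jumps. Polynomial estimates for time-homogeneous diffusions appear in [Ver97, FR05, DFG09], and matching lower bounds in [BM24]. The interpolation between moments in space and in time that we use is familiar from [DFMS04, DFG09]. When these criteria are applied to powers of $\|X\|$, they require a quantitative pointwise bound on the inward drift. We assume only its sign, and in our examples $\langle x,b\rangle$ is almost zero on large annuli. To our knowledge the exponent (1.2), and the lower bounds that match it, are new.

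The upper bounds and the infinite-horizon certificate are in §2. The unstable time-dependent examples are in §3.1, and the stable diffusion without a certificate is in §3.2.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $\bar B_\ell$ for the closed ball of radius $\ell$ about $0$, and $R_t:=\|X_t\|$. The first time at which $R$ equals $y$ is $H_y$. Under $\mathsf P_{s,x}$ the process starts from $x$ at time $s$. Throughout, $d\ge1$ and $r>0$ are fixed. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. In §3 they depend only on $d$ and $r$.

## 2. General results

### 2.1. Obtaining Moment Bounds from the Cost of an Excursion

Let $\tau$ be the first time, from the starting time onward, at which $X\in\bar B_1$. Define
$$J(s,x):=\mathsf E_{s,x}\int_s^{\tau}R_t^r\,\mathrm dt.\tag{2.1}$$

**2.2. Assumption.**

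- (i) The drift $b$ is Borel measurable and bounded on compact subsets of $[0,\infty[\,\times\mathbb R^d$.
- (ii) $\langle x,b(t,x)\rangle\le0$ whenever $\|x\|>1$.
- (iii) $\bar J:=\sup_{s\ge0}\sup_{\|x\|=2}J(s,x)<\infty$. $\diamondsuit$

Under (i) and (ii), Girsanov's theorem and localization show that (1.1) has a weak solution that is unique in law and strong Markov. It does not explode, because the drift of $R_t^2$ is bounded above on bounded time intervals. Condition (iii) holds, for instance, if there is a nonnegative smooth function $\Phi(t,x)$ that is bounded on $\{\|x\|=2\}$ and satisfies the Foster-Lyapunov inequality $\partial_t\Phi+\langle b,\nabla\Phi\rangle+\frac12\Delta\Phi\le-\|x\|^r$ outside $\bar B_1$.

**2.3. Theorem.** *Suppose that Assumption 2.2 holds and that $J(0,x_0)<\infty$. Then:*

- (a) $\sup_{T\ge1}T^{-1}\int_0^T\mathsf E_{0,x_0}[R_t^r]\,\mathrm dt<\infty$;
- (b) $\sup_{t\ge0}\mathsf E_{0,x_0}[R_t^q]<\infty$ *for* $0<q<\rho$;
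- (c) *for* $\rho\le q\le r+2$,
$$\limsup_{t\to\infty}\frac{\log\mathsf E_{0,x_0}[R_t^q]}{\log t}\le\frac{q-\rho}{r+2-\rho}.$$

The proof rests on a lemma which says that, under the sector condition, the cost of an excursion controls both its height and its duration.

**2.4. Lemma.** *Suppose that Assumption 2.2(i)-(ii) holds. Let $D\ge d$ be a real number with $D>2$, let $0\le q\le r+2$, and put*
$$p:=1+\frac rD,\qquad\alpha:=p\Bigl(1-\frac q{r+2}\Bigr).$$
*There is a constant $C$, depending only on $r$ and $D$, such that for $s\ge0$, $\|x\|>1$ and every bounded stopping time $\sigma$ with $s\le\sigma\le\tau$,*
$$\mathsf E_{s,x}\bigl[R_\sigma^q(1+\sigma-s)^\alpha\bigr]\le C\bigl(\|x\|^{r+2}+J(s,x)\bigr).\tag{2.5}$$

*Proof.* We may take $s=0$. As in [CP09, §2.4], we compare with a Bessel process. Let $F(t,R)$ be of class $C^{1,2}$ and nondecreasing in $R\ge1$. By Itô's rule and (ii), the drift of $F(t,R_t)$ before time $\tau$ is at most $\partial_tF+\mathcal BF$, where
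$$\mathcal BF:=\tfrac12R^{1-D}\,\partial_R\bigl(R^{D-1}\partial_RF\bigr).$$
If moreover $F\ge0$ and $\partial_tF+\mathcal BF\le CR^r$, then localization and Fatou's lemma give
$$\mathsf E[F(\sigma,R_\sigma)]\le F(0,\|x\|)+CJ(0,x).$$

First take $F=R^{r+2}$. Then $\mathcal BF=\frac12(r+2)(r+D)R^r$, so $\mathsf E[R_\sigma^{r+2}]\le\|x\|^{r+2}+CJ(0,x)$.

Next put $\lambda:=2^{p+1}/(D(D-2))$ and take
$$F(t,R):=t^p+(D-2)\int_1^Ry^{1-D}\,(t-\lambda y^D)_+^p\,\mathrm dy.$$
This function is of class $C^{1,2}$ since $p>1$, and
$$\partial_tF\le2p\,t^{p-1},\qquad\mathcal BF=-2^pp\,(t-\lambda R^D)_+^{p-1}.$$
If $\lambda R^D\le t/2$, then $\partial_tF+\mathcal BF\le0$. Otherwise $\partial_tF+\mathcal BF\le2p(2\lambda)^{p-1}R^r$, because $D(p-1)=r$. Since $F(0,\cdot)=0$ and $F\ge t^p$, we obtain $\mathsf E[\sigma^p]\le CJ(0,x)$.

Finally, $q/(r+2)+\alpha/p=1$, so Young's inequality gives $R^q(1+t)^\alpha\le R^{r+2}+(1+t)^p$. This proves (2.5). $\square$

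We shall take $D=d$ if $d\ge3$, and $D$ slightly larger than $2$ otherwise. With $\rho_D:=r(r+2)/(r+D)$ one has
$$1-\alpha=\frac{q-\rho_D}{r+2-\rho_D}.\tag{2.6}$$
In particular, we can arrange that $\alpha>1$ whenever $q<\rho$.

*Proof of Theorem 2.3.* Put $\tau_0:=\tau$. For $i\ge1$ let $\sigma_i$ be the first time after $\tau_{i-1}$ at which $R=2$, and let $\tau_i$ be the first time after $\sigma_i$ at which $R=1$. Let $\nu_n$ be the number of the $\sigma_i$ that lie in $]n,n+1]$.

To bound $\mathsf E[\nu_n]$, consider the $C^2$ function $f(x):=(\|x\|-1)_+^3$. On each interval $]\tau_{i-1},\sigma_i]$, the process $f(X_t)$ starts from $0$, stays in $[0,1]$, and has drift at most $3(d+1)/2$. It equals $1$ at time $\sigma_i$. Its total increment over the parts of these intervals that lie in $]n,n+1]$ is therefore at least $\nu_n-1$. Itô's rule gives $\mathsf E[\nu_n]\le1+3(d+1)/2$.

By the strong Markov property, the integral in (a) is now at most $2^rT+J(0,x_0)+C\bar J\lceil T\rceil$. This proves (a). For the other assertions we fix $t$ and distinguish three cases.

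*Case 1* ($t<\tau_0$). By (2.5), this event contributes at most $C(\|x_0\|^{r+2}+J(0,x_0))$ to $\mathsf E[R_t^q]$.

*Case 2* ($\tau_{i-1}\le t<\sigma_i$ for some $i$). Here $R_t^q\le2^q$.

*Case 3* ($\sigma_i\le t<\tau_i$ for some $i$). The strong Markov property at $\sigma_i$, together with (2.5) and (iii), bounds the contribution by
$$C\sum_{i\ge1}\mathsf E\bigl[(1+t-\sigma_i)^{-\alpha}\mathbf 1_{\{\sigma_i\le t\}}\bigr]\le C\sum_{n=0}^{\lfloor t\rfloor}\bigl(1\vee(t-n)\bigr)^{-\alpha}\,\mathsf E[\nu_n].$$

Altogether $\mathsf E[R_t^q]\le C\bigl(1+\sum_{k=1}^{\lceil t\rceil}k^{-\alpha}\bigr)$, with $C$ independent of $t$. Assertions (b) and (c) follow from (2.6), on letting $D\downarrow2$ when $d\le2$. $\square$

### 2.2. Connection with Optimal Stopping and Hybrid Processes

The next definition is the standing assumption of [CP09, §2.1] for $V(x)=\|x\|^q$.

**2.7. Definition.** Let $Z$ be a possibly inhomogeneous Markov chain in $\mathbb R^d$, and let $K$ be compact. A *$q$-certificate* for $(Z,K)$ consists of a measurable function $\varphi:\mathbb N_0\times\mathbb R^d\to[0,\infty[$ and a positive summable sequence $\theta$ such that

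- $\varphi(n,x)\ge\|x\|^q/\theta(n)$ for all $n$ and $x$, and
- for every initial state outside $K$, the process $\varphi(n,Z_n)$, stopped when $Z$ enters $K$, is a supermartingale. $\Diamond$

A process is *$(Y,Z)$-hybrid* if it follows the homogeneous chain $Y$ while in $K$, and after each exit follows a fresh copy of $Z$, with its clock reset to $0$, until it returns. By the theorem in [CP09, §2.2], such a process, started outside $K$, has uniformly bounded $q$-th moments if there is a $q$-certificate with $\sup_{y\in K}\mathsf E[\varphi(0,Y_1)\mathbf 1_{\{Y_1\notin K\}}\mid Y_0=y]<\infty$.

**2.8. Theorem.** *Suppose that Assumption 2.2(i)-(ii) holds and that $J$ is finite everywhere. Let $K=\bar B_1$ and $Z_n:=X_{n\wedge\tau}$. For every $0<q<\rho$ there is a $q$-certificate for $(Z,K)$ such that*
$$\varphi(0,x)\le C\bigl(\|x\|^{r+2}+J(0,x)\bigr)\qquad\text{for }x\notin K.$$
*Consequently a $(Y,Z)$-hybrid process started outside $K$ has uniformly bounded $q$-th moments whenever*
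$$\sup_{y\in K}\mathsf E\bigl[(\|Y_1\|^{r+2}+J(0,Y_1))\mathbf 1_{\{Y_1\notin K\}}\bigm|Y_0=y\bigr]<\infty.$$

*Proof.* Choose $D$ so that $\alpha>1$, and let $\theta(n):=(1+n)^{-\alpha}$. Put $\varphi(n,x):=\|x\|^q/\theta(n)$ for $x\in K$. For $x\notin K$, following [CP09, §2.3], put
$$\varphi(n,x):=\sup_N\mathsf E_{n,x}\bigl[\|Z_N\|^q/\theta(N)\bigr],$$
where $N$ ranges over the bounded stopping times of $Z$ with $n\le N\le\lceil\tau\rceil$. This is the increasing limit of the finite-horizon value functions. It is therefore measurable and satisfies
$$\varphi(n,x)=\bigl(\|x\|^q/\theta(n)\bigr)\vee\mathsf E_{n,x}[\varphi(n+1,Z_{n+1})]\qquad\text{for }x\notin K.$$

It remains to bound $\varphi$. With $\sigma:=N\wedge\tau$ we have $Z_N=X_\sigma$ and $1+N\le2(1+n)(1+\sigma-n)$. Hence (2.5) gives $\varphi(n,x)\le C(1+n)^\alpha(\|x\|^{r+2}+J(n,x))<\infty$. $\square$

## 3. Lower Bounds from Radial Diffusions

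All our examples have the form $b(t,x)=-c(t,\|x\|)\,x/\|x\|$, with $b(t,0)=0$. The *speed* $c$ is bounded on bounded time intervals and positive away from the origin, so the strict sector condition of [CP09] holds. The process $R$ is Markov, and away from $0$ it satisfies
$$\mathrm dR_t=\Bigl(\frac{d-1}{2R_t}-c(t,R_t)\Bigr)\mathrm dt+\mathrm d\mathfrak b_t\tag{3.1}$$
for a scalar Brownian motion $\mathfrak b$.

When $c$ does not depend on time, we fix $\ell\ge1$ and put
$$w(R):=\exp\Bigl(-2\int_0^Rc(y)\,\mathrm dy\Bigr),\qquad m(\mathrm dR):=R^{d-1}w(R)\,\mathrm dR,\qquad S(R):=\int_\ell^R\frac{\mathrm dy}{y^{d-1}w(y)}.$$
The total mass $|m|$ will always be finite. We use the following standard facts on one-dimensional diffusions; see [KS91, §5.5] and [BS02, Chapter II].

- **(R1)** Copies of $R$ with ordered initial states can be coupled so that they stay ordered.
- **(R2)** $R$ is recurrent, and reversible with respect to $\pi:=m/|m|$.
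- **(R3)** $S(R_t)$ has zero drift above $\ell$. For $\ell<v<u$ we have $\mathsf P_v(H_u<H_\ell)=S(v)/S(u)$ and $\mathsf E_v[H_u]+\mathsf E_u[H_v]=2|m|(S(u)-S(v))$.
- **(R4)** Let $g\ge0$ be piecewise continuous and $m$-integrable. For $y\ge\ell$,
$$\Psi_g(y):=\mathsf E_y\int_0^{H_\ell}g(R_t)\,\mathrm dt=2\int_\ell^y\Bigl(\int_z^\infty g\,\mathrm dm\Bigr)\mathrm dS(z)\le2S(y)\int g\,\mathrm dm,$$
and $\Psi_g(R_t)$ has drift $-g(R_t)$ above $\ell$.

### 3.1. Instability of Switched Radial Diffusions

In this subsection $\ell=1$. We call a drift of the above form *$r$-regular* if $\sup_{s\ge0}J(s,\cdot)$ is bounded on every compact set. Such a drift satisfies Assumption 2.2.

**3.2. Theorem.** *For every $d\ge1$ and $r>0$ there is a time-dependent $r$-regular drift such that $\sup_{n\in\mathbb N}\mathsf E_{0,x}[R_n^\rho]=\infty$ for every $x$.*

**3.3. Theorem.** *For every $d\ge1$ and $r>0$ there is a time-dependent $r$-regular drift with $\|b\|\le r+d+1$ such that, for every $x$ and every $q\in\,]\rho,r+2]$,*
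$$\limsup_{n\to\infty}\frac{\log\mathsf E_{0,x}[R_n^q]}{\log n}=\frac{q-\rho}{r+2-\rho}.$$

Theorems 2.3 and 3.2 together give the following.

**3.4. Corollary.** *Let $q>0$. Assumption 2.2 implies $\sup_t\mathsf E_{0,0}[R_t^q]<\infty$ if and only if $q<\rho$. In particular, it implies mean-square boundedness if and only if $r>\sqrt{2(d\vee2)}$.*

Both drifts are concatenations of the building blocks that we now define. The proofs of the theorems follow two lemmas on these blocks. Put $c_0:=r+d+1$. The constants $C_0>0$, $L\ge3$ and $\kappa\in\,]0,1/4]$ depend only on $d$ and $r$, and are fixed in Lemma 3.6.

**3.5. Definition.** Given a real number $a\ge3$ and a positive integer $u$, define $v$, $\varepsilon$ and $h$ by
$$v:=u^{\rho/r},\qquad\varepsilon:=a^{1-d}v^{-(r+d)},\qquad\exp\bigl(-2c_0(a-1)-2h\bigr)=\varepsilon.$$
The pair $(a,u)$ is *admissible* if $v\ge8a$, $h\ge c_0$ and $\kappa u\ge1$. For $z\ge a$ let
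$$c^{z}(R):=\begin{cases}h&\text{if }a-1<R\le a,\\ u^{-2}&\text{if }a<R\le z,\\ c_0&\text{otherwise.}\end{cases}$$
We call $]a,z]$ the *well*. A *stage* with admissible parameters $(a,u)$ and sweep length $\Delta\in\mathbb N$ consists of the following consecutive phases:

1. a *sweep*, with speed $c^a$ (the well is empty), of duration $\Delta$;
2. a *filling* phase, with speed $c^v$, of duration $T:=\lceil C_0v^{d\vee2}\log v\rceil$;
3. if $d\ge3$, a *release* phase, with speed $c^{Lu}$, of duration $u^2$. $\Diamond$

For fixed $a$, every sufficiently large $u$ is admissible. We always have $v\le u$ and $v^r=u^\rho$. If $d\le2$ then $v=u$, and if $d\ge3$ then $v^{r+d}=u^{r+2}$.

**3.6. Lemma.** *The constants $C_0$, $L$ and $\kappa$ can be chosen so that, whatever the state at the beginning of a stage, at its end*
$$\mathsf P(R\ge2\kappa u)\ge\kappa\,a^{1-d}u^{-\rho}.$$

*Proof.* We first consider the time-independent speed $c^v$. Its weight satisfies $w(R)\le e^{-2c_0R}$ on $[0,a]$, $\varepsilon/e\le w\le\varepsilon$ on $[a,v]$, and $w(R)=w(v)e^{-2c_0(R-v)}$ for $R\ge v$. Hence $|m|\le C$ and
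$$\pi([v/2,v])\ge C^{-1}\varepsilon v^d=C^{-1}a^{1-d}u^{-\rho}.$$
Since $w$ is decreasing, we also have $m([z,\infty[)\le Cv^dw(z)$ for $z\le v$. By (R4) with $g=1$,
$$\mathsf E_y[H_1]\le Cv^d\int_1^vz^{1-d}\,\mathrm dz\le Cv^{d\vee2}\log v\qquad\text{for }1\le y\le v.$$
We choose $C_0$ so that $\mathsf P_y(H_1\le T-1)\ge1/2$ for these $y$.

Let $\psi(t,y):=\mathsf P_y(R_t\ge v/2)$. By (R1), $\psi$ is nondecreasing in $y$. The Markov property then shows that $\psi(t,0)$ is nondecreasing in $t$, and that $\psi(t+1,0)\ge\mathsf P_0(R_1\ge1)\,\psi(t,1)$. The speed equals $c_0$ on $[0,2]$, so $\mathsf P_0(R_1\ge1)\ge\mathsf P_0(R_1\ge1,\,H_2>1)\ge C^{-1}$. Thus $\psi(t,1)\le C\psi(T,0)$ for $t\le T-1$. By reversibility and the strong Markov property at $H_1$,
$$\begin{aligned}\tfrac12\pi([v/2,v])&\le\mathsf P_\pi(R_0\ge v/2,\ H_1\le T-1)\\&=\mathsf P_\pi(R_{T-1}\ge v/2,\ H_1\le T-1)\le C\psi(T,0).\end{aligned}$$
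Therefore, from any initial state, $R\ge v/2$ at the end of the filling phase with probability at least $C^{-1}a^{1-d}u^{-\rho}$. For small $\kappa$ this proves the lemma when $d\le2$.

Now let $d\ge3$. By (R1) it suffices to show that a release phase started from $\|x\|=v/2$ ends with $R\ge2\kappa u$ with probability at least $1/4$. Choose $L$ so large and $\kappa$ so small that
$$\mathsf P\Bigl(\sup_{t\le1}\|W_t\|>L-2\Bigr)\le\tfrac18,\qquad\sup_y\mathsf P\bigl(\|y+W_1\|\le3\kappa\bigr)\le\tfrac18.$$
The path $x+W$ avoids $\bar B_{v/4}$ forever with probability $1-2^{2-d}\ge1/2$. By Brownian scaling, with probability at least $1/4$ we therefore have
$$v/4<\|x+W_t\|\le(L-1)u\quad\text{for all }t\le u^2,\qquad\|x+W_{u^2}\|>3\kappa u.$$
As long as $R$ remains in the well, $\|X_t-x-W_t\|\le tu^{-2}\le1$. Since $v/4-1>a$ and $(L-1)u+1<Lu$, on this event $R$ stays in the well throughout the phase. It ends above $3\kappa u-1\ge2\kappa u$. $\square$

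Consider now an infinite sequence of stages, the $k$-th of which occupies $[t_{k-1},t_k[$, with $t_0=0$. All the $t_k$ are integers. We mark the parameters of stage $k$ with the subscript $k$, and put
$$M_k:=(Lu_k)^r(T_k+u_k^2),\qquad C_1:=1+(r+1)c_0.$$
The number $M_k$ bounds the cost that any path can accumulate in the well during stage $k$, and it does not depend on $\Delta_k$. For $N>s$, define $J^N(s,x)$ by (2.1) with $\tau\wedge N$ in place of $\tau$.

**3.7. Lemma.** *If $a_k\to\infty$, there is a finite nondecreasing function $\Lambda$ such that for all $j$, all $s\in[t_{j-1},t_j[$, all $N>s$ and all $\|x\|>1$,*
$$J^N(s,x)\le\Lambda(\|x\|)+C_1\sum_{k>j}M_k\,\mathsf P_{s,x}\bigl(\tau\wedge N>t_{k-1}+\Delta_k\bigr).\tag{3.8}$$

*Proof.* The drift of $R_t^{r+1}$ is $(r+1)R^r\bigl(\frac{r+d-1}{2R}-c\bigr)$. For $R\ge1$ it is at most $-R^r$ outside the well, where $c\ge c_0$, and at most $(C_1-1)R^r$ inside it. Hence
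$$J^N(s,x)\le\|x\|^{r+1}+C_1\sum_{k\ge j}G_k,$$
where $G_k$ is the expected cost accumulated in the well during stage $k$ and before $\tau\wedge N$. For $k>j$, a path contributes to $G_k$ only if it survives the sweep of stage $k$. This gives the sum in (3.8).

It remains to bound $G_j$ by a nondecreasing function of $\|x\|$. Only finitely many stages have $a_j<\|x\|+1$, and for those we use $G_j\le M_j$. So suppose that $\|x\|\le a_j-1$, and drop the subscript $j$ from the parameters. Let $S$, $m$ and $\Psi_g$ refer to the speed $c^v$, with $g(R):=R^r\mathbf 1_{]a,v]}(R)$. Then
$$S(\|x\|)\le e^{2c_0\|x\|},\qquad S(v)\ge\frac{(a+1)^{1-d}}{\varepsilon}\ge2^{1-d}v^{r+d},\qquad\int g\,\mathrm dm\le\varepsilon v^{r+d}\le1.$$
The functions $S$ and $\Psi_g$ are nondecreasing, $C^1$ and piecewise $C^2$, and $\Psi_g$ is constant on $[v,\infty[$. In every phase of the stage, the speed is at least $c^v$ on $[1,v]$.

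It follows from Itô's rule that $\Psi_g(R_t)$ has drift at most $-g(R_t)$ throughout the stage, up to time $\tau$. The part of $G_j$ accumulated in $]a,v]$ is therefore at most $\Psi_g(\|x\|)\le2e^{2c_0\|x\|}$.

The remaining part arises only for $d\ge3$, in the release phase, and only from paths that have reached $v$. The process $S(R_t)$ is a supermartingale until $R$ leaves $]1,v[$ or the stage ends, so these paths have probability at most $S(\|x\|)/S(v)$. Each of them contributes at most $(Lu)^ru^2=L^rv^{r+d}$. Altogether $G_j\le Ce^{2c_0\|x\|}$. $\square$

*Proof of Theorem 3.2.* We arrange the stages in consecutive groups indexed by $n=3,4,\dots$. Group $n$ consists of $n^d$ stages, all with $a_k=n$. Once $u_k$ has been chosen, we set $\Delta_k:=\lceil2^{k+1}C_1M_k\rceil$.

Within each group we choose the $u_k$ backward in time. For the last stage, take any admissible value. Suppose that the stages of the group after stage $k$ have been chosen. Let $\Theta$ be their total duration and $\bar c$ their largest speed. Choose $u_k\ge2u_{k+1}$ so large that
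$$\mathsf P\bigl(\bar c\,\Theta+\|W_\Theta\|\le\kappa u_k\bigr)\ge\tfrac12.$$
Thus, with conditional probability at least $1/2$, the state moves by at most $\kappa u_k$ between the end of stage $k$ and the end $s_n$ of the group. By Lemma 3.6,
$$\mathsf P_{0,x}(R_{s_n}\ge\kappa u_k)\ge\tfrac12\kappa\,n^{1-d}u_k^{-\rho}$$
for each of the $n^d$ stages in the group. The intervals $]\kappa u_k/2,\kappa u_k]$ of these stages are disjoint, so
$$\mathsf E_{0,x}[R_{s_n}^\rho]=\int_0^\infty\rho y^{\rho-1}\,\mathsf P_{0,x}(R_{s_n}\ge y)\,\mathrm dy\ge\tfrac12(1-2^{-\rho})\kappa^{1+\rho}\,n\longrightarrow\infty.$$

It remains to check $r$-regularity. The quantity $J^N(s,x)$ is finite, since only finitely many terms in (3.8) are nonzero. Because $R\ge1$ before $\tau$, Markov's inequality bounds the $k$-th probability in (3.8) by $J^N(s,x)/\Delta_k$. Our choice of $\Delta_k$ then gives $J^N(s,x)\le\Lambda(\|x\|)+\frac12J^N(s,x)$. Letting $N\to\infty$, we obtain $J(s,x)\le2\Lambda(\|x\|)$. $\square$

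*Proof of Theorem 3.3.* For large $u$, let $a\ge3$ solve $a^{d-1}e^{-2c_0a}=v^{-(r+d)}$. Then $a\asymp\log v$ and $h=c_0$. The pair $(a,u)$ is therefore admissible, and all speeds are at most $c_0$.

We use such stages with $\Delta_k:=\lceil v_k\rceil$, and this time choose the $u_k$ forward in time. We take $u_k$ so large that
$$v_k\ge k\vee t_{k-1}\qquad\text{and}\qquad M_k\,e^{c_0t_{k-1}-\Delta_k}\le2^{-k}.$$
This is possible because $M_k$ is bounded by a polynomial in $v_k$.

Before time $\tau$, the drift of $e^{R_t}$ is at most $(d/2-c)e^{R_t}$. This is at most $c_0e^{R_t}$ at all times, and at most $-e^{R_t}$ during a sweep. Hence for $s\le t_{k-1}$,
$$\mathsf P_{s,x}(\tau>t_{k-1}+\Delta_k)\le e^{\|x\|+c_0t_{k-1}-\Delta_k}.$$
Now (3.8) yields $J(s,x)\le\Lambda(\|x\|)+C_1e^{\|x\|}$, so the drift is $r$-regular.

By (1.2) we have $v^{d\vee2}=u^{r+2-\rho}\ge u^2$, and therefore $t_k=u_k^{r+2-\rho+o(1)}$. Lemma 3.6 gives
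$$\mathsf E_{0,x}[R_{t_k}^q]\ge(2\kappa u_k)^q\,\kappa\,a_k^{1-d}u_k^{-\rho}=u_k^{q-\rho-o(1)}.$$
This bounds the upper limit from below, and Theorem 2.3(c) bounds it from above. $\square$

### 3.2. A Stable Reversible Diffusion without a Certificate

The preceding examples exploit the dependence of the drift on time. We now show that the exponent $\rho$ limits the method even for a time-independent drift whose moments are bounded up to order $r$. We take $d\ge3$, which is the case in which $\rho<r$.

For a compact set $K$, a *sampled chain* will mean either $Z_n=X_n$ or $Z_n=X_{n\wedge\tau_K}$, where $\tau_K$ is the entrance time of $X$ into $K$.

**3.9. Theorem.** *Let $d\ge3$ and $r>0$. There is a smooth, time-independent, $r$-regular gradient drift that tends to $0$ at infinity and has the following properties.*

- (a) $\sup_{t\ge0}\mathsf E_{0,x}[R_t^r]<\infty$ *for every* $x$.
- (b) *If $q>\rho$ and $K$ is any compact set, then neither sampled chain has a $q$-certificate.*

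By Theorem 2.8, this diffusion does have certificates of every order below $\rho$. To prove (b) we must defeat every summable $\theta$, monotone or not. The next lemma does so with a stopping time whose law is spread out.

**3.10. Lemma.** *Let $d\ge3$, and let $c$ be smooth, bounded and independent of time, with $|m|<\infty$. Let $K\subset\bar B_\ell$, and suppose that a sampled chain has a $q$-certificate $(\varphi,\theta)$. If $\ell<\|x\|\le v/2$, $v<u$, and $u$ exceeds a threshold depending only on $d$, $\ell$ and $\sup c$, then*
$$\varphi(0,x)\sum_{n\ge0}\theta(n)\ge\frac12\Bigl(\frac u2\Bigr)^q\,m([v/2,v])\,S(\|x\|)\,\frac{S(v/2)^2\,\bigl(S(u)-S(v)\bigr)}{S(v)\,S(u)^2}.$$

*Proof.* Let $\mu$ be $\pi$ conditioned on $[v/2,v]$. Consider the two-sided stationary version of $R$. The times at which it completes an upcrossing from $v$ to $u$ form a stationary renewal process. By (R3), its intensity is $1/\bigl(2|m|(S(u)-S(v))\bigr)$. On $\{R_0\le v\}$, the time $H_u$ is one of its points. Hence for every interval $I$ of length $1$,
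$$\mathsf P_\mu(H_u\in I)\le\eta:=\frac1{2\,m([v/2,v])\,(S(u)-S(v))}.\tag{3.11}$$

Now start $X$ from $x$. Enlarge its filtration at time $0$ by an independent random variable $\xi$ with law $\mu$. At time $H_v$, start a second solution $R'$ of (3.1) from $\xi$, driven by the same Brownian motion $\mathfrak b$. Neither solution hits $0$, and pathwise uniqueness gives $R'\le R$ from time $H_v$ onward. The process $(R'_{H_v+t})_{t\ge0}$ has law $\mathsf P_\mu$ and is independent of the path of $X$ up to $H_v$.

Let $\zeta$ be the time at which $R'$ reaches $u$, and let $N:=\lceil\zeta\rceil$. Let $A$ be the event that

- $R$ reaches $v$ before $\ell$,
- $R'$ reaches $u$ before $\ell$, and
- $R\ge u/2$ on $[\zeta,\zeta+1]$.

For large $u$ we have $u/2>\ell$, and the third requirement has conditional probability at least $1/2$, because $R_\zeta\ge u$ and the drift is bounded. By (R3) and (3.11),
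$$\mathsf P(A)\ge\frac{S(\|x\|)}{S(v)}\cdot\frac{S(v/2)}{2S(u)},\qquad\max_n\mathsf P(A,\,N=n)\le\frac{S(\|x\|)}{S(v)}\,\eta.$$

On $A$, the path $X$ avoids $K$ up to time $N$, and $\|Z_N\|\ge u/2$. The chain $Z$ is Markov in the enlarged filtration, so the stopped process $\varphi(n,Z_n)$ is a nonnegative supermartingale in that filtration too. Optional sampling and the Cauchy-Schwarz inequality give
$$\varphi(0,x)\ge\Bigl(\frac u2\Bigr)^q\,\mathsf E\Bigl[\frac{\mathbf 1_A}{\theta(N)}\Bigr]\ge\Bigl(\frac u2\Bigr)^q\frac{\mathsf P(A)^2}{\mathsf E[\theta(N)\mathbf 1_A]}.$$
Finally, $\mathsf E[\theta(N)\mathbf 1_A]\le\max_n\mathsf P(A,\,N=n)\sum_n\theta(n)$. Substituting the two probability estimates completes the proof. $\square$

*Proof of Theorem 3.9.* Put $a_2:=4$, and for $k\ge2$ define
$$v_k:=a_k^k,\qquad a_{k+1}:=v_k^d,\qquad u_k^{r+2}:=v_k^{r+d}a_k^{2-d}.$$
Then $v_k\ge4a_k$ and $(u_k/v_k)^{r+2}=(v_k/a_k)^{d-2}\ge4$. Also $u_k\le v_k^{d/2}\le a_{k+1}/2$.

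Define a continuous nonincreasing function $w_*$ as follows. Let $w_*=1$ on $]-\infty,2]$, let
$$w_*(R):=a_k^{-1}(R\vee v_k)^{-(r+d)}\qquad\text{for }a_k\le R\le a_{k+1}/2,$$
and let $\log w_*$ be affine on each interval $[a_k/2,a_k]$. The slope of $U_*:=-\log w_*$ is at most $Ck(\log a_k)/a_k$ on $[a_k/2,a_k]$, and at most $(r+d)/R$ at all other $R>0$. It is therefore bounded and tends to $0$.

Let $\chi$ be a smooth probability density supported in $[-1,1]$, and put
$$U(R):=(U_**\chi)(R)+\frac{R^2}{1+R^2},\qquad c:=\tfrac12U'.$$
Since $U_**\chi$ vanishes on $[0,1]$, the function $x\mapsto U(\|x\|)$ is smooth, and $b$ is $-\frac12$ times its gradient. The speed $c$ is positive for $R>0$ and tends to $0$. Moreover $U-U_*$ is bounded, so $w=e^{-U}\asymp w_*$.

We first prove (a). On $[a_k,a_{k+1}]$ we have $w(R)\le Ca_k^{-1}R^{-(r+d)}$. Hence
$$\int R^r\,m(\mathrm dR)\le C+C\sum_{k\ge2}\frac{\log a_{k+1}}{a_k}<\infty.$$
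By (R4) the drift is $r$-regular. By (R1) and the invariance of $\pi$,
$$\pi\bigl([\|x\|,\infty[\bigr)\,\mathsf E_{0,x}[R_t^r]\le\int R^r\,\pi(\mathrm dR)\qquad\text{for all }t,$$
which proves (a).

To prove (b), choose $\ell\ge1$ with $K\subset\bar B_\ell$, and fix $x$ with $\|x\|>\ell$. Put $\Sigma_k:=a_k^{3-d}v_k^{r+d}$. Since $\int_\ell^\infty y^{1-d}\,\mathrm dy\le1$ and $w_*$ is nonincreasing, for all large $k$ we have
$$\begin{aligned}S(a_k/2)&\le C/w_*(a_k/2)\le Ca_k^{r+d+1}\le C\Sigma_k,\\S(v_k)-S(a_k/2)&\le Ca_k^{2-d}/w_*(v_k)=C\Sigma_k,\\S(v_k/2)&\ge S(2a_k)-S(a_k)\ge C^{-1}\Sigma_k,\\S(u_k)-S(v_k)&\asymp a_k\bigl(u_k^{r+2}-v_k^{r+2}\bigr)\asymp\Sigma_k.\end{aligned}$$
Thus $S(v_k/2)$, $S(v_k)$, $S(u_k)$ and $S(u_k)-S(v_k)$ are all comparable to $\Sigma_k$. Also $m([v_k/2,v_k])\asymp a_k^{-1}v_k^{-r}$.

Suppose that a $q$-certificate exists. Since $a_k=v_k^{1/k}$, Lemma 3.10 gives
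$$\varphi(0,x)\sum_{n\ge0}\theta(n)\ge C^{-1}2^{-q}S(\|x\|)\,u_k^q\,a_k^{-1}v_k^{-r}=v_k^{\,q(r+d)/(r+2)-r-o(1)}.$$
For $q>\rho$ the right-hand side tends to infinity with $k$, while the left-hand side is finite. This contradiction proves (b). $\square$

**3.12. Remark.** The drifts of §3.1 depend on absolute time, rather than on a clock that is reset at each exit. They show that no method can improve the range of $q$ in Theorem 2.3(b) or the exponent in Theorem 2.3(c). Theorem 3.9 involves no clock, and shows that the exponent in Theorem 2.8 cannot be raised for $d\ge3$. We have not decided whether every time-independent drift satisfying the hypotheses of Theorem 2.8 has a certificate of order exactly $\rho$. $\vartriangleleft$
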